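# Negotiation Games with Rollback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann showed that soundness brings termination games on deterministic negotiations down from EXPTIME to polynomial time. We study games with regular safety objectives in which the scheduler may also revoke earlier outcomes, together with everything that depends on them. These games are undecidable for deterministic negotiations and for sound negotiations. For negotiations that are both sound and deterministic they are decidable, and complete for the fast-growing class $\mathbf F_{\varepsilon_0}$. The same method applies to hereditary history-preserving bisimilarity of finite-state concurrent systems, which is undecidable in general. It becomes decidable as soon as one of the two systems is a sound deterministic negotiation or a sound free-choice workflow net. For two sound deterministic negotiations without autoconcurrency it is decidable in polynomial time.

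## 1 Introduction

Esparza and Desel [9, 10] proposed negotiations as a model of concurrency whose basic step, the *atom*, is a meeting of agents who choose one of several outcomes. A negotiation is *deterministic* if each outcome tells every party at which atom to wait next. It is *sound* if it has no useless atoms and can always be brought to its end. Sound deterministic negotiations correspond closely to the sound free-choice workflow nets used to model business processes [7].

Hoffmann [17] turned negotiations into games. Two players choose the outcomes, and a Scheduler chooses which enabled atoms occur. Deciding who wins the termination game is EXPTIME-complete for deterministic negotiations and for sound ones, but polynomial when both conditions hold. In that case Scheduler has no influence on the winner.

We give Scheduler the power to reopen a negotiation. It may revoke any earlier outcome. Everything that causally depends on that outcome is then undone, while independent agreements stay in force. Player 1 must avoid a regular set of bad runs. The positions of this game are whole runs, so it has infinitely many positions in general.

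The same move defines *hereditary history-preserving* (hhp) bisimilarity [3, 19], a standard equivalence for partial-order semantics. Its decidability was a long-standing question, until Jurdziński, Nielsen and Srba proved it undecidable for finite-state systems [20]. We show that Hoffmann's two conditions remove this undecidability, for any number of agents and any pattern of synchronization.

1. Rollback games are undecidable for deterministic arenas and for sound arenas (Theorems 4.1 and 4.2).
2. For sound deterministic arenas they are decidable and $\mathbf F_{\varepsilon_0}$-complete (Theorem 5.7). In particular, they have no primitive recursive algorithm.
3. Hhp-bisimilarity of two finite-state systems is decidable if one of them is a sound deterministic negotiation or a sound free-choice workflow net (Theorem 6.2 and Corollary 6.3).
4. For two sound deterministic negotiations in which concurrent events have different labels, hhp-bisimilarity equals plain history-preserving (hp) bisimilarity and is decidable in polynomial time (Theorem 6.4).

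The main tool is a well-quasi-order on partially ordered runs that is compatible with both extension and rollback.

**Related work.** Our rollback is the causally consistent undoing of Danos and Krivine [5]. Rollback games lie between games with global information, as in [17], and games with causal memory, which are undecidable in general [15]. A winning strategy that looks only at the causal past of each atom is unaffected by rollback, and a strategy that wins with rollback also wins without it.

Hp-bisimilarity of 1-safe nets is decidable [25] and EXPTIME-complete [18]. Hhp-bisimilarity is known to be decidable under restrictions on independence or on backtracking [13], and for processes that never synchronize [14]. The closest earlier work is Fröschle's [12]. She showed that the two equivalences differ on free-choice systems and coincide on a subclass of the live ones. Result 3 cannot come from such a coincidence, because the equivalences differ on sound deterministic negotiations (Proposition 6.5).

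Our order inserts loops, in the spirit of [8], and its nested structure resembles the priority embedding of [16]. We use it to stop a fixed-point iteration, as in the theory of well-structured systems [2]. The lower bound reduces from nested counter systems [6]. Result 4 extends to branching time the idea of Muscholl and Walukiewicz [21] that paths determine the behaviour of a sound deterministic negotiation.

## 2 Negotiations and Their Histories

**Negotiations.** Fix a finite set $A$ of agents. An atom $n$ has a nonempty set $P_n\subseteq A$ of *parties* and a finite nonempty set $R_n$ of *outcomes*. It is *private* if it has one party. A negotiation $\mathcal N=(N,n_0,n_f,\mathcal X)$ has a finite set $N$ of atoms, including distinct initial and final atoms $n_0,n_f$ in which all agents take part. The set $\mathcal X(n,a,r)$ contains the atoms for which party $a$ is ready after outcome $r$ of $n$. It is empty exactly when $n=n_f$. The negotiation is *deterministic* if all the other sets are singletons. We then say that $r$ *sends* $a$ to that atom.

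**Semantics.** A *marking* $x$ assigns to each agent the set of atoms for which it is ready. The initial marking $x_0$ assigns $\{n_0\}$ to every agent, and the final marking $x_f$ assigns $\emptyset$. An atom $n$ is *enabled* if all its parties are ready for it. Any *letter* $(n,r)$ with $r\in R_n$ can then occur, replacing $x(a)$ by $\mathcal X(n,a,r)$ for each party $a$. A *deadlock* is a marking other than $x_f$ that enables nothing. The negotiation is *sound* if each atom is enabled at some reachable marking and $x_f$ is reachable from every reachable marking.

**Histories.** Let $\Sigma$ be the set of letters. The *domain* of $(n,r)$ is $P_n$. Two letters are *independent* if their domains are disjoint. A *trace* is a word up to swaps of adjacent independent letters. We view it as a partial order on its positions, called *events*, generated by putting each event before all later events that depend on it. A *prefix* is a downward-closed set of events. The *causal past* of an event is the least prefix containing it.

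A *segment* is the trace of a finite sequence of letters that can occur from a reachable marking. A *history* is a segment that can occur from $x_0$. It is *complete* if it leads to $x_f$.

A set of traces is *regular* if its linearizations form a regular language. Such sets are given by deterministic automata. Any Boolean combination of regular conditions on the event sequences of individual agents defines a regular set.

**Complexity.** We use the fast-growing classes $\mathbf F_\alpha$ of [23]. The class $\mathbf F_\omega$ corresponds to Ackermannian time, and $\mathbf F_{\varepsilon_0}$ lies above all of $\mathbf F_\omega,\mathbf F_{\omega^\omega},\mathbf F_{\omega^{\omega^\omega}},\dots$ Our reductions take elementary time.

## 3 Games with Rollback

An *arena* is a negotiation whose atoms are divided between Player 1 and Player 2. Let $\mathit{Bad}$ be a regular set of histories. A play starts at the empty history $\varepsilon$ and lasts forever. In each round Scheduler does one of two things:

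- It selects an enabled atom. The owner chooses an outcome, and the letter is appended to the history.
- It replaces the history by any of its prefixes.

All players see and remember the whole play. Player 1 wins if no position belongs to $\mathit{Bad}$. We use safety objectives because Scheduler can always postpone termination.

**Definition 3.1.** The *rollback problem* asks, given an arena and $\mathit{Bad}$, whether Player 1 has a strategy that wins against Player 2 and Scheduler together.

For an example, let Father privately choose a bit and then fix a return time $s\in\{1,2,3\}$ with one daughter. Concurrently, Mother chooses a bit and fixes a time $t\in\{1,2,3\}$ with the other daughter. Player 2 chooses the bits and Player 1 the times. Once both times are fixed, Player 1 needs $s<t$ if the bits agree, and $s>t$ otherwise.

Without rollback she wins: she answers 2 the first time and adapts her second answer. With rollback, Scheduler reopens the conversation that produced the smaller time, and Player 2 flips its bit. This forces $\max(s,t)$ to increase each time, so she loses.

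The following formulation covers these games as well as those of Section 6.

**Definition 3.2.** A *constraint* consists of a regular set $\mathit{Safe}$ of histories and finitely many *obligations* $(L,O)$, where $L$ is a regular set of traces and $O\subseteq\Sigma$. A set $U\subseteq\mathit{Safe}$ is *closed* if it is closed under prefixes and, for every obligation $(L,O)$ and every $u\in U\cap L$, there is $\sigma\in O$ with $u\sigma\in U$.

Unions of closed sets are closed, so there is a largest one. For a rollback game, let $\mathit{Safe}$ consist of the histories outside $\mathit{Bad}$, and let $L_n$ consist of the histories after which $n$ is enabled. An atom $n$ of Player 1 gives the obligation $(L_n,\{n\}\times R_n)$. An atom $n$ of Player 2 gives one obligation $(L_n,\{(n,r)\})$ for each outcome $r$.

Player 1 wins iff there is a nonempty closed set. She can stay inside such a set, and conversely the positions allowed by a winning strategy form one. Letting Scheduler select several independent atoms at once, as in [17], does not change the winner: Player 1 treats her atoms one after another, before those of Player 2.

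### 3.1 Rollback machines

Our lower bounds use machines whose memory is a history.

**Definition 3.3.** A *rollback machine* over a deterministic negotiation $\mathcal S$ has finitely many states, including $q_{\rm in}$ and $q_{\rm acc}$, and finitely many instructions $(q,L,\sigma,q')$. Here $L$ is a regular set of traces, and $\sigma$ is either $\varepsilon$ or a letter of an atom other than $n_f$. The instruction leads from $(q,u)$ to $(q',u\sigma)$ if $u\in L$ and $u\sigma$ is a history. At any time a *loss* may replace $u$ by a prefix. The machine *accepts* if some run from $(q_{\rm in},\varepsilon)$ reaches $q_{\rm acc}$.

**Lemma 3.4.** From a rollback machine over $\mathcal S$ one can construct in elementary time a rollback game that Player 1 wins iff the machine does not accept. The arena is deterministic and has two more agents than $\mathcal S$. It is sound if $\mathcal S$ is sound, and it has no reachable deadlock if $\mathcal S$ has none.

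*Proof. Step 1: storing the state in the history.* Extend $\mathcal S$ to $\mathcal S'$ by two agents, called *registers*. A new initial atom with one outcome sends the old agents to the old initial atom, and each register to a private atom. The outcomes of that atom are called *values*. They send the register to $n_f$, which receives both registers as parties.

The values are the states of the machine and the pairs $(\iota,c)$, where $\iota=(q,L,\sigma,q')$ is an instruction with $\sigma\ne\varepsilon$ and $c\in\{0,1\}$. Fix a party $b_\iota$ of $\sigma$. A history $u$ of $\mathcal S$ *fits* $(\iota,c)$ if $u\in L$, $u\sigma$ is a history, and the number of events of $b_\iota$ in $u$ is $c$ modulo 2.

A nonempty history of $\mathcal S'$ without $n_f$ consists of a history $u$ of $\mathcal S$ and two registers, each empty or holding a value. We call the initial letter and the following extensions *legal*:

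1. writing $q_{\rm in}$, if $u=\varepsilon$;
2. writing $q'$, if the other register holds $q$ and $u\in L$ for an instruction $(q,L,\varepsilon,q')$;
3. writing $(\iota,c)$, if the other register holds the source state of $\iota$ and $u$ fits $(\iota,c)$;
4. appending the letter of $\iota$, if one register holds $(\iota,c)$, the other is empty, and $u$ fits $(\iota,c)$;
5. writing the target state of $\iota$, if the other register holds $(\iota,c)$.

Let $D$ be the least set that contains $\varepsilon$ and is closed under legal extensions and prefixes. We claim that the machine accepts iff a register holds $q_{\rm acc}$ in some member of $D$. Erasing a register and shortening $u$ are prefix operations, so every run can be simulated.

For the converse, let $I_q$ be the set of $u$ such that $(q,u)$ is reachable. For $\iota=(q,L,\sigma,q')$, let $I_{(\iota,c)}$ consist of the prefixes of all $u\sigma$ such that $u\in I_q$ fits $(\iota,c)$. These sets are prefix-closed, and $I_{(\iota,c)}\subseteq I_{q'}$. We show by induction on $D$ that $u\in I_s$ for every value $s$ held by a register.

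Only rule 4 needs an argument. There $u$ fits $(\iota,c)$ and is a prefix of $u_1\sigma$ for some fitting $u_1\in I_q$. If $u$ contained the final $\sigma$, it would contain all events of $b_\iota$ and have the wrong parity. So $u$ is a prefix of $u_1$. Hence $u\in I_q$ and $u\sigma\in I_{(\iota,c)}$. This proves the claim.

*Step 2: enforcing legality.* Let $A'$ be the agents of $\mathcal S'$, and call the numbers $0,\dots,|A'|$ *nonces*. Replace each atom $n\ne n_f$ of $\mathcal S'$ by the following protocol.

- At $n$, Player 2 makes a *proposal* $(r,g)$. Here $r\in R_n$, and $g$ assigns a nonce to each agent outside $P_n$.
- The parties move to a joint atom, where Player 1 chooses *accept* or *veto*.
- Each party $b$ moves to a private atom, where Player 2 chooses *pass* or *seal*. After *seal*, Player 1 chooses a nonce at a further private atom of $b$.
- In all cases $b$ then moves to the atom in $\mathcal X(n,b,r)$.

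There are separate auxiliary atoms for each $(n,r)$, and $n_f$ belongs to Player 2. A protocol that has started can always be finished, and its additional choices do not affect where the parties go. So soundness and absence of deadlocks are preserved.

A history $v$ of the arena is *clean* if it contains no veto, no seal and no $n_f$. Its accepted proposals then form a history $\pi(v)$ of $\mathcal S'$. The set $\mathit{Bad}$ contains two kinds of histories:

- **(B1)** a clean history $v$ such that a register holds $q_{\rm acc}$ in $\pi(v)$;
- **(B2)** a clean history $v$, followed by a proposal $(r,g)$ at some $n$, its veto, and a seal with nonce $g(b)$ for every $b\notin P_n$, where $(n,r)$ is a legal extension of $\pi(v)$.

An automaton recognizes these histories by checking their shape and passing the accepted proposals to the automata for legality.

Suppose that the machine accepts. The opponents follow a derivation in $D$, keeping a clean history in which the last event of each agent is an *accept*. To make a legal extension $(n,r)$, they let the parties of $n$ pass and seal all other agents. Player 2 then proposes $(r,g)$, where $g$ lists the nonces just chosen. A veto would give (B2), so Player 1 must accept, and Scheduler removes the seals. To move to a prefix, Scheduler keeps the causal pasts of the corresponding accepts. In this way they reach (B1).

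Suppose that the machine does not accept. Write $w^\circ$ for the largest clean prefix of the position $w$. Player 1 plays as follows.

- She accepts a proposal $(r,g)$ at $n$ iff it belongs to $w^\circ$ and $\pi(w^\circ)(n,r)\in D$.
- For agent $b$ she chooses a nonce different from $g(b)$, for every proposal $(r,g)$ of $w^\circ$ that is vetoed in $w$ and does not involve $b$. Such proposals have disjoint sets of parties, so a nonce is available.

Forward moves and rollbacks both preserve $\pi(w^\circ)\in D$. This excludes (B1).

Now consider the first move that creates a prefix of the form (B2), and let $w$ be the position before it. The new event is maximal in that prefix, so it is one of the nonces or the veto. It is not a nonce, because Player 1 would have avoided $g(b)$. If it is the veto, then every agent outside $P_n$ is sealed directly after $v$, so $w^\circ$ is $v$ followed by the proposal. Thus $\pi(v)\in D$, the legal extension is in $D$ as well, and she would have accepted. ∎

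## 4 The Rollback Problem

Neither determinism nor soundness suffices for decidability. The pins in the following proof play the role of the dominoes in [20].

**Theorem 4.1.** The rollback problem is undecidable for deterministic arenas, even with eight agents and no reachable deadlock.

*Proof.* By Lemma 3.4 it suffices to simulate a two-counter machine by a rollback machine over a deadlock-free deterministic negotiation with six agents.

Each counter has agents $b,d_0,d_1$. For $i\in\{0,1\}$, an atom $t_i$ with parties $b,d_i$ has the single outcome *tick*. It sends $b$ to $t_{1-i}$ and $d_i$ to a private atom. That atom has outcomes *pin* and *skip*, called *flags*, which both send $d_i$ back to $t_i$. The initial atom sends $b,d_0$ to $t_0$ and $d_1$ to $t_1$. Some atom is always enabled.

Number the ticks of a history $0,\dots,m$. The flag of tick $j$ lies between ticks $j$ and $j+2$. So the flags of the last two ticks, if present, are maximal events. The counter *holds* $m$ if its last tick is number $m$ and is the only pinned tick. The machine keeps the parity of $m$ in its state, and may append *skip* at any time. It starts each counter with one pinned tick.

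- *Zero test.* Check that the counter holds a value, and whether there is exactly one tick.
- *Increment.* Check that it holds a value, and append a tick. Check that the only pin is on the second-to-last tick, and pin the last tick. Check that it holds a value of the new parity.
- *Decrement.* Check that it holds a value, and pin the second-to-last tick. Check that it holds a value of the new parity.

Between operations, a loss either preserves the value or removes the only pin. In the second case the next operation on that counter blocks. Before the last check of an increment or decrement, only the ticks for the old and the new value can be pinned, and the parity selects the new one. So every completed operation is exact.

Conversely, suitable losses complete every operation. An increment drops the old pin at the end. A decrement first drops the flag of tick $m-1$, if present, and finally drops tick $m$ with its pin. ∎

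**Theorem 4.2.** The rollback problem is undecidable for sound arenas.

*Proof.* In the arena of Theorem 4.1, add $n_f$ to every nonempty set $\mathcal X(n,a,r)$, and delete the atoms that are never enabled. The result is sound. Each new history is an old history $u$ followed by $n_f$. It is not bad, and its proper prefixes are prefixes of $u$. So the winner is unchanged. ∎

## 5 Rollback in Sound Deterministic Negotiations

Fix a sound deterministic negotiation. The counters above use a loop in which no atom brings all three agents together. Soundness forbids this. The fact is known [10, 11], and we include a short proof based on Hoffmann's attractor.

A *loop* is a nonempty sequence of letters leading from a reachable marking back to itself. It is *connected* if its agents cannot be split into two nonempty parts such that the domain of each of its letters lies in one part.

**Lemma 5.1.** A connected loop with set of agents $Y$ contains a letter with domain $Y$.

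*Proof.* Give $n_f$ rank 0. The rank of another atom is the least $k$ such that one of its outcomes sends all parties to atoms of rank below $k$. Call such an outcome *descending*. Every atom occurs in a complete history, and backward induction along that history shows that its rank is finite.

Let $m$ be an atom of least rank in the loop. Rotate the loop so that it starts with $m$, at a marking $x$. Suppose that $P_m\ne Y$. By connectedness, some letter has an atom $n$ with a party $a\in P_m$ and a party $b\notin P_m$. Take the first such letter. Each earlier letter has its domain inside $P_m$ or disjoint from it. Execute from $x$ only the disjoint ones. Now $b$ waits at $n$, and $a$ still waits at $m$.

Continue with descending outcomes for as long as possible. This stops, and by soundness it stops at $x_f$. But after $m$, agent $a$ visits only atoms of rank below that of $m$, and hence below that of $n$. So $n$ never occurs and $b$ waits forever, a contradiction. ∎

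A *block with domain* $Y$ is a trace with a linearization whose first and last letters have domain $Y$ and whose other letters have domains contained in $Y$. A single letter is a block.

**Lemma 5.2.** There is a number $K$, elementary in the size of the negotiation, such that every segment is a product of at most $K$ blocks.

*Proof.* Write a segment as a product $B_1\cdots B_m$ of as few blocks as possible. Let $y_0,\dots,y_m$ be the markings visited. Colour each pair $i<j$ by $y_i$, $y_j$ and the set of domains of $B_{i+1},\dots,B_j$.

If there are $c$ possible colours and $m\ge 3\cdot c!$, Ramsey's theorem gives a monochromatic triangle $i<j<k$. Then $y_i=y_j=y_k$, and the products $B_{i+1}\cdots B_j$ and $B_{j+1}\cdots B_k$ have the same set of block domains. Let $Y$ be the union of a connected component of this set, where two domains are adjacent if they intersect.

In $B_{i+1}\cdots B_k$, the blocks inside $Y$ commute with all the others. Move them to the front. They form a product $w_1w_2$, with one factor from each half. Both factors are connected loops at $y_i$. By Lemma 5.1 each contains a letter, and hence a block, with domain $Y$. These two blocks and those between them form a single block. This contradicts minimality. ∎

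Fix a morphism $h$ from traces to a finite monoid $M$.

**Definition 5.3.** Write $u\to v$ if $u=py$ and $v=pwy$, where

- $p$ has a greatest event, with letter $\sigma$;
- $w$ ends with $\sigma$, and all its letters have domains contained in that of $\sigma$;
- $h(pw)=h(p)$.

Let $\preceq$ be the reflexive and transitive closure of $\to$.

**Lemma 5.4.** Let $u\preceq v$. Then:

(a) $h(u)=h(v)$.

(b) $zuz'\preceq zvz'$ for all traces $z,z'$.

(c) For every prefix $u'$ of $u$ there is a prefix $v'$ of $v$ with $u'\preceq v'$.

*Proof.* It suffices to treat one step $py\to pwy$. Let $e$ be the greatest event of $p$. Part (a) and multiplication on the right are immediate.

For multiplication on the left, write $zp=p'y'$, where $p'$ is the causal past of $e$ in $zp$. Then $p'=z_1p$ for a prefix $z_1$ of $z$, so $h(p'w)=h(p')$. The events of $y'$ come from $z$ and are not below $e$. They are therefore independent of $\sigma$, and hence of $w$. So $zu=p'y'y\to p'wy'y=zv$.

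For (c), suppose first that $u'$ contains $e$. Then $u'=py_1$ for a prefix $y_1$ of $y$, and we take $v'=pwy_1$. Otherwise $u'=p_1y_1$, where $p=p_1p_2$, $y=y_1y_2$, the trace $p_2$ contains $e$, and $y_1$ is independent of $p_2$. Then $y_1$ is also independent of $w$. So $v=p_1y_1p_2wy_2$, and we take $v'=u'$. ∎

**Theorem 5.5.** The relation $\preceq$ is a well-quasi-order on the segments of a sound deterministic negotiation.

*Proof.* Order $\Gamma=\Sigma\times\Sigma\times M$ by equality. Let $W_0$ be a single point, and put
$$V_k=\Gamma\times(\Gamma\times W_{k-1})^*,\qquad W_k=V_k^0+V_k^1+\dots+V_k^K .$$
Here $+$ is disjoint union, products are ordered componentwise, and sequences are ordered by embedding. By the lemmas of Dickson and Higman, these are well-quasi-orders.

We assign a code in $W_k$ to each segment whose letters have at most $k$ parties, so that $\mathrm{code}(u)\le\mathrm{code}(v)$ implies $u\preceq v$. The case $k=|A|$ then proves the theorem. For $k=0$ there is only the empty segment. For $k>0$, Lemmas 5.2 and 5.4(b) reduce the task to coding blocks in $V_k$.

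Write a block with domain $Y$ as $\sigma_0w_1\sigma_1\cdots w_m\sigma_m$, where the $\sigma_i$ are all its letters with domain $Y$. The $w_i$ are segments whose letters have at most $k-1$ parties. Each prefix $p_i=\sigma_0w_1\cdots w_i\sigma_i$ has a greatest event. The code consists of the head $(\sigma_0,\sigma_m,h(p_m))$ and the sequence
$$\big((\sigma_{i-1},\sigma_i,h(p_{i-1})),\ \mathrm{code}(w_i)\big),\qquad i=1,\dots,m .$$

Suppose that this code is below the code of a second block, written with primes, through an increasing map $\varphi$. Put $\varphi(0)=0$. Definition 5.3 gives
$$p'_j\preceq p'_l\quad\text{whenever } j\le l,\ \sigma'_j=\sigma'_l\text{ and }h(p'_j)=h(p'_l).\tag{1}$$

We prove $p_i\preceq p'_{\varphi(i)}$ by induction on $i$. The heads give $p_0=p'_0$. For $i>0$, both $p'_{\varphi(i-1)}$ and $p'_{\varphi(i)-1}$ end with $\sigma_{i-1}$. Both have value $h(p_{i-1})$, the first by induction and the second by the code. So (1) gives $p_{i-1}\preceq p'_{\varphi(i)-1}$. Since $w_i\preceq w'_{\varphi(i)}$ and $\sigma_i=\sigma'_{\varphi(i)}$, Lemma 5.4(b) gives $p_i\preceq p'_{\varphi(i)}$.

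Finally, the heads and (1) give $p'_{\varphi(m)}\preceq p'_{m'}$. Hence $p_m\preceq p'_{m'}$. ∎

**Theorem 5.6.** For every constraint over a sound deterministic negotiation, the largest closed set is regular and computable. Deciding whether it is nonempty is in $\mathbf F_{\varepsilon_0}$.

*Proof.* Put $U_0=\mathit{Safe}$. Let $U_{i+1}$ consist of the $u\in U_i$ such that

- all prefixes of $u$ lie in $U_i$, and
- for every obligation $(L,O)$ with $u\in L$, there is $\sigma\in O$ with $u\sigma\in U_i$.

Each $U_i$ contains every closed set. If $U_{i+1}=U_i$, then $U_i$ is closed, and so it is the largest closed set.

Each $U_i$ is effectively regular. The second condition is a product construction. To detect failure of the first, a nondeterministic automaton guesses which letters to keep and runs the automaton for $U_i$ on them. It remembers the agents of the dropped letters, and keeps no later letter involving one of them. We can therefore compute the sets $U_i$ and test them for equality.

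It remains to prove termination. Choose $h$ so that membership in $\mathit{Safe}$ and in each $L$ depends only on the value of $h$. The product of their syntactic morphisms will do. We claim that every $U_i$ is downward closed under $\preceq$.

For $U_0$ this is Lemma 5.4(a). Let $u\preceq v\in U_{i+1}$. By (c) and induction, all prefixes of $u$ lie in $U_i$. If $u\in L$, then $v\in L$, so $v\sigma\in U_i$ for some $\sigma\in O$. By (b) and induction, $u\sigma\in U_i$. Thus $u\in U_{i+1}$.

As long as the iteration continues, choose a shortest $u_i\in U_i\setminus U_{i+1}$. For $i<j$ we have $u_j\in U_{i+1}$, and so $u_i\not\preceq u_j$. By Theorem 5.5 this sequence is finite. The appendix bounds its length and the running time. ∎

The nesting of loops in this proof cannot be avoided.

**Theorem 5.7.** The rollback problem for sound deterministic arenas is $\mathbf F_{\varepsilon_0}$-complete.

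*Proof.* Membership follows from Theorem 5.6. For hardness we use nested counter systems.

*Nested counter systems.* A configuration is a finite unordered tree of height at most $k$, with labels from a finite set. A rule is a pair of label sequences $(q_0,\dots,q_i)$ and $(q'_0,\dots,q'_j)$, with $i,j\le k$. It applies to a path $v_0,\dots,v_i$ from the root labelled $q_0,\dots,q_i$, and relabels $v_l$ by $q'_l$ for $l\le\min(i,j)$. If $i<j$, it attaches a new path labelled $q'_{i+1},\dots,q'_j$ below $v_i$. If $j<i$, it deletes the subtree of $v_{j+1}$.

Write $t\le t'$ if $t$ results from $t'$ by deleting subtrees. Rule application is monotone for this order. *Coverability* asks, given a system and trees $t_0,t_1$, whether some $t\ge t_1$ is reachable from $t_0$. It is $\mathbf F_{\varepsilon_0}$-complete when $k$ is part of the input [6, Theorem 2]. By Lemma 3.4, it suffices to reduce it to acceptance of a rollback machine over a sound deterministic negotiation.

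*Stores.* A store has agents $a_1,\dots,a_{k+1}$ and atoms $\ell_1,\dots,\ell_{k+1}$. The parties of $\ell_j$ are $a_j,\dots,a_{k+1}$.

- For $j\le k$ and each label $q$, the outcome $\mathit{open}(q)$ of $\ell_j$ sends $a_j$ to a private atom and the other parties to $\ell_{j+1}$.
- That private atom has the flags *pin* and *skip* as outcomes. Both send $a_j$ back to $\ell_j$.
- The outcome *close* of $\ell_j$ sends all its parties to $\ell_{j-1}$, where $\ell_0=n_f$.

We use two disjoint stores, and the initial atom sends the agents of each to its $\ell_1$. Every atom can be enabled, and from any reachable marking flags and closes lead to $n_f$. So the negotiation is sound. The machine starts with the initial letter and never uses the *close* of $\ell_1$.

The opens and closes of a store form a prefix $w$ of a well-bracketed word. Its *depth* is the number of unclosed brackets. It describes an ordered tree with one node for each *open* and an additional root, whose label the machine keeps in its state. The flag of a bracket is concurrent with everything inside that bracket, including the matching *close*. In particular, the flag of an unclosed bracket is a maximal event and can be lost on its own.

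The store is *at level* $m$ if the pinned brackets are exactly the first $m$ unclosed ones. The $m$th of them is the *cursor*. At level 0 the cursor is the root. The machine keeps the intended level $m$ in its state. Between operations it may append *skip*, and it may append *close* if the store is at level $m$ and has depth greater than $m$. Neither changes the tree or the cursor. A loss that retains all pins only deletes subtrees below the cursor.

*Operations.* There are four operations. All their tests are Boolean combinations of regular conditions on individual agents.

- $\mathrm{down}(q)$: check level $m$, depth $m+1$, and that the innermost unclosed bracket has label $q$. Pin that bracket.
- $\mathrm{new}(q)$: check level $m$ and depth $m$, and append $\mathit{open}(q)$. Then check level $m$, depth $m+1$, and that $w$ ends with $\mathit{open}(q)$. Pin that bracket.
- $\mathrm{up}$: check level $m-1$.
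- $\mathrm{delete}$: check level $m-1$ and depth $m-1$.

The first two increase the intended level, and the last two decrease it.

Up to deletion of subtrees, a completed operation has the effect that its name suggests. The operation down moves the cursor to a child labelled $q$, and up moves it to the parent. The operation delete removes the subtree of the cursor and moves to the parent, since every prefix containing the cursor's bracket has depth at least $m$. The operation new moves to a fresh leaf labelled $q$. Here a loss may expose an older child labelled $q$, but the second check forces that child to be a leaf. The result is then the same as deleting it and creating a fresh one.

Conversely, new, up and delete can be executed without deleting anything else. So can down, to the last child of the cursor: close the deeper brackets or drop the child's *close*, and then drop its flag. A loss can also delete exactly the subtree of the last child.

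*Simulating a rule.* Let store $S$ hold a tree $t$, and let store $T$ be empty. The procedure $\mathrm{Copy}_k$ does nothing. For $l<k$, the procedure $\mathrm{Copy}_l$ repeats the following any number of times, choosing $q$ each time:
$$S.\mathrm{down}(q);\quad T.\mathrm{new}(q);\quad \mathrm{Copy}_{l+1};\quad S.\mathrm{delete};\quad T.\mathrm{up}.$$

For a given rule, $\mathrm{Apply}_l$ runs $\mathrm{Copy}_l$, then the appropriate line below, and then $\mathrm{Copy}_l$ again.

- If $l<\min(i,j)$: $S.\mathrm{down}(q_{l+1})$; $T.\mathrm{new}(q'_{l+1})$; $\mathrm{Apply}_{l+1}$; $S.\mathrm{delete}$; $T.\mathrm{up}$.
- If $l=i\le j$: $T.\mathrm{new}(q'_{l+1}),\dots,T.\mathrm{new}(q'_j)$, and then $T.\mathrm{up}$, $j-l$ times.
- If $l=j<i$: $S.\mathrm{down}(q_{l+1}),\dots,S.\mathrm{down}(q_i)$, and then $S.\mathrm{delete}$, $i-l$ times.

To simulate the rule, the machine changes the root label from $q_0$ to $q'_0$, runs $\mathrm{Apply}_0$, checks that $S$ is empty, and exchanges the roles of the stores. The recursion depth is bounded, so finitely many states suffice.

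Consider a completed pass. Let $t'$ result from $t$ by applying the rule along the path chosen by Apply. No node of $t$ is visited twice, because each visited node is deleted when the cursor leaves it. Every node of $T$ was created either for a visited node or for the new path, with the correct label and parent. So the tree in $T$ is at most $t'$. Conversely, for any matching path, a run that always takes the last child produces exactly $t'$, up to the order of children.

The machine first builds $t_0$ with new and up, and then simulates rules. Finally it guesses an ordering of $t_1$, checks the root label, traverses $t_1$ with down and delete, and accepts. This traversal can succeed iff the stored tree is at least $t_1$. By monotonicity, the machine accepts iff $t_1$ is coverable. ∎

## 6 The Bisimulation Problem

A *finite-state system* is a nonempty, prefix-closed, regular set of traces over a finite alphabet with an independence relation, together with a labelling of the letters. Examples are the histories of any labelled negotiation, and the runs of a labelled 1-safe Petri net or finite asynchronous transition system.

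**Definition 6.1.** A *matching* between two systems is a triple $(u,f,v)$, where $u$ and $v$ are traces of the respective systems and $f:u\to v$ is an order isomorphism that preserves labels. An *hp-simulation* is a set of matchings that contains the empty matching and has the following property: for each member $(u,f,v)$, every extension of $u$ by one event can be matched by an extension of $v$, with the extended matching again in the set. An *hp-bisimulation* also satisfies the symmetric condition. Either is *hereditary* (hhp) if it is closed under restriction to prefixes.

**Theorem 6.2.** Given a labelled sound deterministic negotiation $\mathcal N$ and a finite-state system $\mathcal B$, hhp-bisimilarity and the existence of an hhp-simulation in either direction are decidable in $\mathbf F_{\varepsilon_0}$. Deciding whether $\mathcal B$ hhp-simulates $\mathcal N$ is $\mathbf F_{\varepsilon_0}$-complete.

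*Proof.* Replace each letter $\sigma$ of $\mathcal N$ by copies $(\sigma,\tau)$ with the same transitions, one for each letter $\tau$ of $\mathcal B$. The negotiation remains sound and deterministic.

Let $\mathit{Safe}$ consist of the histories $(\sigma_1,\tau_1)\cdots(\sigma_m,\tau_m)$ such that the labels agree, $\tau_1\cdots\tau_m$ belongs to $\mathcal B$, and both words induce the same partial order on positions. These conditions survive a swap of adjacent independent letters, since the two positions are unordered in both words. They are expressible in monadic second-order logic with bounded quantifier alternation. So $\mathit{Safe}$ has an automaton of elementary size. Its members are precisely the matchings, and their prefixes are the restrictions.

For each letter $\sigma$ of $\mathcal N$, add the obligation that a matching whose first component can be extended by $\sigma$ has an extension by some $(\sigma,\tau)$. Add the symmetric obligations for $\mathcal B$. The nonempty closed sets are then the hhp-bisimulations. For simulations, use only one family of obligations. Theorem 5.6 applies in each case.

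For hardness, take the game from Theorem 5.7 and Lemma 3.4. At every atom of Player 1, all outcomes have the same transitions. Merge them to obtain $\mathcal N$. Label each letter of $\mathcal N$ by itself, and each letter of the arena by its image in $\mathcal N$. Let $\mathcal B$ consist of the histories of the arena, except the complete ones that have a bad prefix.

A matching is determined by its second component. So an hhp-simulation is a nonempty prefix-closed subset of $\mathcal B$ that meets the obligations of the game. It contains no bad history, because by soundness each of its members extends to a complete member. Conversely, every closed set of the game lies in $\mathcal B$. Hence an hhp-simulation exists iff Player 1 wins. ∎

**Corollary 6.3.** Hhp-bisimilarity between a labelled sound free-choice workflow net and a finite-state system is decidable.

*Proof.* We use the correspondence of [7]. After adding a transition from its output place to its input place, such a net is covered by state-machine components, each with one token and containing both of these places [1]. Take the components as agents and the conflict clusters as atoms, with the added transition as $n_f$. This gives a sound deterministic negotiation. Each token passed between two events belongs to some agent, and consecutive events of an agent are linked by its token. So the causal orders agree. Apply the preceding proof, omitting the letters of $n_f$ from $\mathit{Safe}$ and from the obligations. ∎

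A labelled negotiation has *no autoconcurrency* if unordered events of a history always have different labels. In this case the problem reduces to a game on the atoms, as the termination game does in [17].

**Theorem 6.4.** For two labelled sound deterministic negotiations without autoconcurrency, hp-bisimilarity and hhp-bisimilarity coincide and are decidable in polynomial time.

*Proof.* For each atom $n$ of a sound deterministic negotiation, there is exactly one reachable marking $I(n)$ that enables $n$ and no other atom [11, Section 3.1]. Let $\mathrm{succ}(n,r)$ be the set of atoms enabled after $(n,r)$ occurs at $I(n)$. Say that an event $d$ *covers* $e$ if $e<d$ and no event lies between them.

After a prefix of a complete history, determinism implies that the enabled atoms are those of the minimal remaining events. If $e$ has letter $(n,r)$, the prefix of all events $d\not\ge e$ therefore leads to $I(n)$. This gives the following fact.

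> **(C)** In a complete history, the covers of an event with letter $(n,r)$ consist of one occurrence of each atom in $\mathrm{succ}(n,r)$.

We have $I(n_0)=x_0$. For $m\in\mathrm{succ}(n,r)$, we obtain $I(m)$ from $I(n)$ by executing $(n,r)$ and then descending outcomes (Lemma 5.1) of atoms other than $m$, for as long as possible. This takes at most $|A||N|+1$ steps. By (C) it reaches every atom, so succ is computable in polynomial time.

Given an equivalence on the atoms of both negotiations, define the *type* of $(n,r)$ to consist of the class of $n$, the label, and the set of classes of $\mathrm{succ}(n,r)$. Let $\approx$ be the coarsest equivalence for which equivalent atoms have the same set of types. This is ordinary bisimilarity on a graph of polynomial size. It suffices to show that hp-bisimilarity implies $n_0\approx n'_0$, and that $n_0\approx n'_0$ implies hhp-bisimilarity.

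*First implication.* Take an hp-bisimulation. Relate $n$ and $n'$ if one of its matchings leads to $I(n)$ and $I(n')$. The initial atoms are related. From such a matching, let an event $e$ with letter $(n,r)$ be answered by $e'$ with letter $(n',r')$, and let $m\in\mathrm{succ}(n,r)$.

Extend the matching, holding back $m$, until the first negotiation reaches $I(m)$. An occurrence $d$ of $m$ is then answered by an occurrence $d'$ of some atom $m'$. No other atom was enabled beside $m'$. Otherwise it would yield a further event unordered with $d'$, whereas all further events of the first negotiation lie above $d$. So $m$ and $m'$ are related. Since $d$ covers $e$, the event $d'$ covers $e'$, and $m'\in\mathrm{succ}(n',r')$ by (C). By symmetry, the relation is a bisimulation of the graph and is contained in $\approx$.

*Second implication.* The matchings that preserve types are closed under restriction. We show that they form an hp-bisimulation.

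Give the final atoms height 0. The height of another atom $n$ is the least $k$ such that, for some $r$, all atoms in $\mathrm{succ}(n,r)$ have height below $k$. Heights are finite by (C), and equivalent atoms have equal heights. For each class fix a type that witnesses its height, and for each atom fix a *default* outcome of that type. Heights decrease along covers between default events. So by soundness, every history can be completed using default outcomes.

Let $(u,f,v)$ preserve types, and let $\bar u,\bar v$ be the default completions. Unordered events of a history have different classes, since otherwise their atoms could occur concurrently with equal labels. Hence the covers of an event have distinct classes, and the events of one class form a chain.

Let $Z$ be the least relation that relates the initial events of $\bar u$ and $\bar v$, and relates covers of related events whenever they have the same class. By induction, each pair in $Z$ either has the form $(e,f(e))$ or has both events outside $u$ and $v$. In both cases the two events have the same type.

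By (C), $Z$ is therefore a bisimulation between the two cover graphs, and every event has a partner. Partners have the same class and the same length of a longest chain above them. These two data determine an event. So $Z$ is a bijection, and hence an order isomorphism extending $f$.

Now let $n$ be enabled after $u$. It is the atom of a minimal event $e$ of $\bar u\setminus u$. Then $Z(e)$ is minimal in $\bar v\setminus v$, so its atom $n'\approx n$ is enabled after $v$. The events below $e$ and $Z(e)$ correspond under $f$, whichever outcomes are chosen at $n$ and $n'$. So each outcome of $n$ is matched by an outcome of $n'$ of the same type. The other direction is symmetric. ∎

The coincidence needs the assumption on labels. The following example uses a parity gadget in the style of [4].

**Proposition 6.5.** There are acyclic sound deterministic negotiations that are hp-bisimilar but not hhp-bisimilar.

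*Proof.* In $\mathbb F_2^3$, with unit vectors $e_1,e_2,e_3$, put
$$S=\{s: s_2s_3=0\},\qquad S'=S+e_3,\qquad T=\{s:s_1s_3=0\}.$$

The agents are the triples $(i,k,b)$ with $i\in\{1,2\}$, $k\in\{1,2,3\}$ and $b\in\mathbb F_2$. The initial atom sends $(i,k,b)$ to an atom $c_i$. The outcomes of $c_1$ are $S$ in the first negotiation and $S'$ in the second. The outcomes of $c_2$ are $T$ in both. After outcome $s$, agent $(i,k,b)$ visits a private atom $m_{i,k,b}$ if $b=s_k$. In either case it then meets $(3-i,k,b)$ at an atom $j_{k,b}$ and goes to $n_f$. All atoms except $c_1,c_2$ have one outcome. The label of a letter is the name of its atom without the index $b$.

A complete history determines the sum of its two vectors, by showing which $m$-events lie below the same $j$-event. So in a complete matching both vectors are shifted by the same $g\in\mathbb F_2^3$. Conversely, a common shift $g$ gives a matching that maps each index $b$ to $b+g_k$.

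For an hp-bisimulation, fix $g$ when the first vector $s$ is chosen, on either side. If it is chosen at $c_1$, take $g=s_2e_2$. Then $s+g\in S\cap S'$ and $T+g=T$. If it is chosen at $c_2$, take $g=s_1e_1+e_3$. Then $s+g\in T$ and $S+g=S'$. In both cases every continuation can be matched.

Suppose that there is a hereditary bisimulation, and take a complete matching in it, with shift $g$. If we undo $c_2$ and keep $c_1$, every new choice at $c_2$ must again be matched with shift $g$. So $T+g=T$, that is, $g\in\{0,e_2\}$. Undoing $c_1$ instead gives $S+g=S'$, that is, $g\in\{e_3,e_1+e_3\}$. This is a contradiction. ∎

## 7 Conclusions

For termination games on deterministic negotiations, soundness separates exponential from polynomial time. Once outcomes can be revoked, it separates undecidability from decidability. The attractor lies behind both results. Here it forces every connected loop to contain a meeting of all its agents, and these meetings make the histories well-quasi-ordered.

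Our lower bound holds for rollback games and for hhp-simulation. We have not determined the exact complexity of hhp-bisimilarity in the presence of autoconcurrency. It also remains open whether rollback games are decidable for sound weakly deterministic negotiations, the larger class treated in [17].

## A Appendix

### A.1 The time bound in Theorem 5.6

Call a sequence *bad* if no element is below a later one. The codes of the histories $u_i$ in Theorem 5.6 form a bad sequence in $W_{|A|}$. Define the *norm* of a code as the greatest length of a sequence occurring in it. The code of $u_i$ has norm at most $|u_i|$.

Each iteration enlarges the automata by an elementary function, and a shortest word of $U_i\setminus U_{i+1}$ is shorter than the size of the product automaton. So $|u_i|\le g_0^i(s_0)$, where $g_0$ is a fixed elementary function and $s_0$ is elementary in the input size. We turn the bad sequence into a descending sequence of ordinals by the standard method of residuals (see [24]).

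A *sum* is a finite disjoint union of products. A *product* is a finite Cartesian product of stars. A *star* is $T^*$ for a sum $T$. The empty sum is empty, and the empty product is a point. By distributivity, $W_{|A|}$ is a sum in which stars are nested at most $|A|$ deep.

Assign an ordinal $o(T)$ to each expression, using natural sum for unions, natural product for products, and $o(T^*)=\omega^{\omega^{o(T)}}$. Distributing products over unions does not change this ordinal.

For an element $t$ of an expression $E$, we define a sum $E/t$ with $o(E/t)<o(E)$, and a map from $\{s\in E: t\not\le s\}$ to $E/t$. The map does not increase norms, and it *reflects* the order: if the image of $s$ is below that of $s'$, then $s\le s'$.

- **Sums.** Replace the summand $P$ that contains $t$ by $P/t$.
- **Products.** For $P=S_1\times\dots\times S_k$, put
$$P/t=\sum_i S_1\times\dots\times(S_i/t_i)\times\dots\times S_k .$$
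Map $s$ into the first summand with $t_i\not\le s_i$. Each summand has ordinal below $o(P)$. Since $o(P)$ is a power of $\omega$, so does their sum.
- **Stars.** For $t=t_1\cdots t_l\in T^*$, put
$$T^*/t=\sum_{j=1}^{l}(T/t_1)^*\times T\times(T/t_2)^*\times\dots\times T\times(T/t_j)^* .$$
Embed $t$ greedily into $s$. If this fails at $t_j$, split $s$ at the $j-1$ matched positions and map it into the $j$th summand. All factors have ordinals below $\omega^{\omega^{o(T)}}$, and the ordinals below this bound are closed under natural sums and products.

The size of $E/t$ is bounded by a fixed primitive recursive function of the size of $E$ and the norm of $t$.

Start with $E_0=W_{|A|}$. Take the residual by the first element of the bad sequence, map the remaining elements into it, and repeat. The images remain bad. We obtain $o(E_0)>o(E_1)>\cdots$, where $E_i$ has size at most $g^i(s)$. Here $g\ge g_0$ is a fixed, strictly increasing, primitive recursive function, and $s\ge s_0$ is primitive recursive in the input size. The size of $E_i$ bounds all coefficients in the hereditary Cantor normal form of $o(E_i)$. All these ordinals lie below a tower $\alpha$ of $2|A|+2$ copies of $\omega$.

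By [22, Theorem 3.3], a descending sequence below $\alpha$ whose $i$th member has coefficients at most $g^i(s)$ has length at most $g_\alpha(s)$, where $g_\alpha$ is the Cichoń function. Iterating $g$ that many times from $s$ gives the Hardy function $g^\alpha(s)$. So the running time is elementary in $g^\alpha(s)$. Since $g$ and $s$ are primitive recursive and the height of $\alpha$ is linear in the input size, this bound is in $\mathbf F_{\varepsilon_0}$ [23, Section 4]. ∎
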